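# Length and Volume of Regularization-Free Principal Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonality objective of Gerber and Whitaker fits principal curves and manifolds with no penalty on their size. This paper asks how large a manifold can be if that objective vanishes. For densities with bounded convex support in $\mathbf R^n$, we show that its volume is at most a constant times the corresponding power of the diameter. The constant depends only on the two dimensions, and no bound on curvature or reach is assumed. Its growth separates curves from all other manifolds. For curves, the best constant lies between $\sqrt{n/2}$ and $5\sqrt{n+1}$, whereas the bounds available from the theory of increasing chords grow at least exponentially. For surfaces and manifolds of higher dimension, the best constant is at least $e^{cn}$ for large $n$. Similarly, curves obey a packing bound that is independent of $n$, and surfaces obey none.

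**Keywords:** principal curve, conditional expectation manifold, model complexity, Chebyshev set, increasing chords

## 1. Introduction

A principal curve summarizes a distribution by a curve on which every point is the mean of the data projecting to it (Hastie and Stuetzle, 1989). Longer curves can pass closer to the data, and planar principal curves are saddle points of the projection distance (Duchamp and Stuetzle, 1996). A standard remedy is to limit the length, at the price of a tuning parameter (Kégl et al., 2000; Biau and Fischer, 2012).

Gerber and Whitaker (2013) proposed to do without such a limit. They optimize over a coordinate mapping $\lambda$ with values in $\mathbf R^m$, put $g(s)=E[Y\mid\lambda(Y)=s]$, and minimize
$$q(\lambda,Y)^2=E\left[\left|Dg(\lambda(Y))^T\big(g(\lambda(Y))-Y\big)\right|^2\right].$$
Gerber (2021) carried the idea over to autoencoders. The objective only asks that residuals be orthogonal to the manifold, and neither paper bounds the size of its zeros. Does orthogonality by itself limit the length or volume of a solution, and if so, by how much?

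To make the question precise, let $1\le m<n$ and let $\Omega\subset\mathbf R^n$ be bounded, open and convex. Let $Y$ have a bounded density $p$ that is smooth and positive on $\Omega$ and zero elsewhere. As in Gerber and Whitaker (2013), $g(s)$ is the mean of the level set $\lambda^{-1}(s)$ under the weight $p/J_\lambda$, where $J_\lambda$ is the Jacobian of $\lambda$.

**Definition 1 (Exact Manifold)** *Let $\lambda:\Omega\to\mathbf R^m$ be a $C^2$ submersion whose conditional expectation $g$ is a $C^2$ immersion of $\Lambda=\lambda(\Omega)$. If $q(\lambda,Y)=0$, then $M=g(\Lambda)$ is called* exact. *With $\mathcal H^m$ the Hausdorff measure, put*
$$V(m,n)=\sup\frac{\mathcal H^m(M)}{\operatorname{diam}(\Omega)^m},$$
*where the supremum is over all $\Omega$, $p$ and exact $M$.*

Some assumption on the support is necessary, since every smooth embedded arc is a zero of $q$ for a density on a thin tube around it. For convex supports, we prove that $V(m,n)$ is always finite (Theorem 9) and that
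$$\sqrt{n/2}\le V(1,n)\le5\sqrt{n+1},\qquad V(m,n)\ge e^{cn}\quad\text{for } m\ge2,\ n\ge n_0(m)$$
(Theorems 5 and 13). Thus a zero of $q$ always satisfies an implicit size constraint. In high dimension this constraint is strong for curves and weak for surfaces.

The closest earlier results are geometric. Exact curves turn out to have increasing chords, a property studied by Larman and McMullen (1972). In the plane, the length of such a curve is at most $2\pi/3$ times the distance between its ends (Rote, 1994). In $\mathbf R^n$, Dumitrescu and Lángi (2025) obtain the factor $2(e(n+4)/2)^{n-1}$, and the bound of Manselli and Pucci (1991) for steepest descent curves also grows at least exponentially. We reach the optimal order $\sqrt n$ through a stronger property of exact curves: one parametrization of an arc makes the squared distances to all its points convex.

For $m\ge2$, the volume bounds used in manifold estimation depend on a lower bound for the reach (e.g., Aamari and Knop, 2020, Proposition B.5). No such bound is available here, because curvature can be arbitrarily large near $\partial\Omega$. Our results can also be read as a relative form of the theorem that a closed set with unique nearest points in all of $\mathbf R^n$ is convex (Motzkin, 1935). Here uniqueness holds only on a convex set containing the manifold.

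## 2. Exact Manifolds

For an immersion $g$, write $\phi_y(s)=|y-g(s)|^2$ and $G=Dg^TDg$. The derivatives of $\phi_y$ in $s$ are affine functions of $y$. Let $N_x$ be the affine normal space at $x\in M$, let $\pi=g\circ\lambda$, and let $H(y)$ be half the Hessian of $\phi_y$ at $\lambda(y)$.

### 2.1 Properties of Exact Manifolds

The first lemma uses normal coordinates, as do Duchamp and Stuetzle (1996), and the convex function of Asplund (1969).

**Lemma 2** *Let $M$ be exact.*

1. *$M$ is an embedded submanifold of $\Omega$, and $\pi^{-1}(x)=N_x\cap\Omega$ for $x\in M$.*
2. *$H(y)$ is positive definite for all $y\in\Omega$.*
3. *$\pi(y)$ is the unique nearest point to $y$ in $M$.*
4. *For every convex $C\subset\Omega$,*
$$\int_{M\cap C}\mathcal H^{n-m}(N_x\cap C)\,d\mathcal H^m(x)\le2^n\,\mathcal H^n(C).$$

**Proof** By continuity, $Dg(\lambda(y))^T(\pi(y)-y)=0$ on all of $\Omega$. Thus the $(n-m)$-manifold $\lambda^{-1}(s)$ lies in the convex set $N_{g(s)}\cap\Omega$. It is open and closed there, so the two sets coincide. The mean $g(s)$ belongs to this convex set. Hence $\lambda\circ g$ is the identity, which gives the first claim.

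Differentiating the orthogonality relation yields $H\,D\lambda=Dg^T$, so $H$ is invertible everywhere. It equals $G$ on $M$, and $\Omega$ is connected. This gives the second claim.

The function $f(y)=\langle y,\pi(y)\rangle-|\pi(y)|^2/2$ has gradient $\pi$ and Hessian $Dg\,H^{-1}Dg^T$, so it is convex. For $x\in M$, the inequality $f(y)\ge f(x)+\langle x,y-x\rangle$ reads $|y-\pi(y)|\le|y-x|$. Any nearest point $x$ has $y\in N_x$ and therefore equals $\pi(y)$.

Finally, $J_\lambda=\sqrt{\det G}/\det H$, and the coarea formula gives
$$\mathcal H^n(C)=\int_M\int_{N_x\cap C}\frac{\det H}{\det G}\,d\mathcal H^{n-m}\,d\mathcal H^m(x).$$
The matrix $H$ is affine along $N_x$. For $x\in C$, it follows that $H\succeq G/2$ on the set obtained by shrinking $N_x\cap C$ towards $x$ by the factor $1/2$. The inner integral is therefore at least $2^{-m}2^{-(n-m)}\mathcal H^{n-m}(N_x\cap C)$. ■

### 2.2 A Criterion for Exactness

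The lower bounds rest on the following converse.

**Lemma 3** *Let $g$ be a smooth immersion into $\mathbf R^n$ of a neighborhood of a closed ball $U\subset\mathbf R^m$. Let $K$ be the convex hull of $g(U)$, and let $\nu(s)$ be the outer unit conormal of $g(U)$ at $s\in\partial U$. Suppose that*

*(a) for $y\in K$, the Hessian of $\phi_y$ is positive definite at every critical point in $U$;*

*(b) $\langle g(s')-g(s),\nu(s)\rangle<0$ for $s\in\partial U$ and $s'\in U\setminus\{s\}$.*

*Then $g(\operatorname{int}U)$ is exact for some density, and $\Omega$ can be taken inside any given neighborhood of $K$.*

**Proof** By compactness, (a) persists for $\operatorname{dist}(y,K)<\delta$ if $\delta$ is small. Put
$$\Omega=\{y:\operatorname{dist}(y,K)<\delta,\ \langle y-g(s),\nu(s)\rangle<0\text{ for all }s\in\partial U\}.$$
This set is open and convex, and contains $g(\operatorname{int}U)$ by (b).

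For $y\in\Omega$, the gradient of $\phi_y$ in the metric $G$ points strictly outward along $\partial U$. The descending gradient flow thus carries every point of $U$ to a critical point. All critical points are nondegenerate minima, so their basins are open. Since $U$ is connected, there is exactly one, which we call $\lambda(y)$. By the implicit function theorem $\lambda$ is a smooth submersion. Moreover $\lambda\circ g$ is the identity and all residuals are orthogonal.

It remains to choose $p$. In a smooth orthonormal normal frame, $y\mapsto(\lambda(y),y-\pi(y))$ is a diffeomorphism from $\Omega$ onto an open set $W\subset\operatorname{int}U\times\mathbf R^{n-m}$ containing $\operatorname{int}U\times\{0\}$. Given $(s_0,v_0)\in W$, choose $a>0$ with $(s_0,-av_0)\in W$. Let $\chi\ge0$ be a bump function with small support that is positive at $(s_0,v_0)$. Then
$$\chi(s,v)+a^{-(n-m+1)}\chi(s,-v/a)$$
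is compactly supported in $W$ and has zero first moment in $v$ for every $s$. Transport the measure with this density to $\Omega$. Countably many of the resulting densities have positivity sets that cover $\Omega$. Their normalized sum, with rapidly decreasing positive weights, is a smooth density with $E[Y\mid\lambda(Y)=s]=g(s)$. ■

## 3. The Length of Exact Curves

By Lemma 2, each function $\phi_y$ on an exact curve has a single critical point. Up to additive constants, this family of functions is closed under averaging, which forces a common convex parametrization. The observation is related to the aggregation of single crossing functions by Quah and Strulovici (2012).

**Lemma 4** *Every compact arc of an exact curve has a regular $C^2$ parametrization $g:[0,1]\to\Omega$ for which $D(u,v)=|g(u)-g(v)|^2$ is convex in each variable. Consequently,*
$$|g(u)-g(v)|^2\le|u-v|\,|g(1)-g(0)|^2.\tag{1}$$

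**Proof** Let $K\subset\Omega$ be the convex hull of the arc, and fix a parameter $s$ on the arc. By Lemma 2, the compact convex set $\{(\phi_y'(s),\phi_y''(s)):y\in K\}$ misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $a,b$ with $a\phi_y'(s)+b\phi_y''(s)>0$ on $K$. Taking $y=g(s)$ shows $b>0$, so we may assume $b=1$.

This condition is open in $s$ and convex in $a$. A partition of unity therefore gives a smooth function $a(s)$ with $\phi_y''+a\phi_y'>0$ along the arc for all $y\in K$. Define the new parameter by $u'(s)=\exp(-\int^s a)$. Then $(u')^2\,d^2\phi_y/du^2=\phi_y''+a\phi_y'>0$, and an affine change makes the parameter interval $[0,1]$.

Since $D$ vanishes on the diagonal, convexity in each variable gives, for $u<v$,
$$D(u,v)\le\frac{v-u}{1-u}\,D(u,1)\le(v-u)\,D(0,1).\qquad■$$

Inequality (1) does not bound the length. Equality holds for the Wiener spiral, a nonrectifiable curve in Hilbert space (see von Neumann and Schoenberg, 1941). The ambient dimension enters through the rank of an integral operator.

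**Theorem 5** *The length of any compact arc of an exact curve in $\mathbf R^n$ is at most $5\sqrt{n+1}$ times the distance between its ends. Moreover,*
$$\sqrt{n/2}\le V(1,n)\le5\sqrt{n+1}.$$

**Proof** Use the parametrization of Lemma 4, and scale so that $D(0,1)=1$. For $0<b\le1$, consider on $[0,b]^2$ the nonnegative kernel
$$w(u,v)=u(b-u)\,\partial_u^2D(u,v)=2u(b-u)\left(|g'(u)|^2+\langle g''(u),g(u)-g(v)\rangle\right).$$
Two integrations by parts and (1) give
$$\int_0^bw(u,v)\,du=b\big(D(0,v)+D(b,v)\big)-2\int_0^bD(u,v)\,du\le b^2.$$
Hence the operator $f\mapsto\int_0^bw(u,\cdot)f(u)\,du$ on $C[0,b]$ has norm at most $b^2$. Its range lies in the span of $1$ and the coordinates of $g$, so it has at most $n+1$ nonzero eigenvalues, counted with multiplicity. Its trace is $\int_0^b w(u,u)\,du$, and therefore
$$2\int_0^bu(b-u)|g'(u)|^2\,du\le(n+1)b^2.$$
By the Cauchy–Schwarz inequality,
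$$\left(\int_{b/3}^{2b/3}|g'|\,du\right)^2\le\frac{(n+1)b^2}{2}\int_{b/3}^{2b/3}\frac{du}{u(b-u)}=(n+1)\,b\log2.$$
For $b=\frac34 2^{-j}$ with $j\ge0$, these intervals cover $(0,1/2]$. The other half of the arc is symmetric. The length is thus at most
$$\frac{\sqrt{3\log2}}{1-2^{-1/2}}\,\sqrt{n+1}<5\sqrt{n+1}.$$

For the lower bound, let $N=\lceil n/2\rceil$ and $\delta>0$. On $[0,2\pi]$ define
$$g(u)=\left(\sqrt{1+\delta}\,u,\ (c_k\cos ku,\ c_k\sin ku)_{k=1}^{N-1}\right)\in\mathbf R^{2N-1}\subset\mathbf R^n,\qquad k^2c_k^2=2(1-k/N).$$
Then $\frac12\partial_u^2D(u,v)=\delta+F_N(u-v)$, where $F_N(u)=1+2\sum_{k=1}^{N-1}(1-k/N)\cos ku\ge0$ is the Fejér kernel. Thus $D$ is strictly convex in $u$, and both conditions of Lemma 3 hold. The curve has speed $\sqrt{N+\delta}$. Since $D$ increases with $|u-v|$, its diameter is $2\pi\sqrt{1+\delta}$. Letting $\delta\to0$ gives $V(1,n)\ge\sqrt N$. ■

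**Corollary 6** *In any ambient dimension, an exact curve contains at most $1+r^{-2}$ points with pairwise distances at least $r\operatorname{diam}(\Omega)$.*

**Proof** Apply (1) to an arc containing any finite number of such points. Their parameters differ by at least $r^2$. ■

## 4. A Volume Bound in All Dimensions

For $m\ge2$ we argue by compactness. We study the set on which the volumes of a sequence of manifolds blow up, a device taken from White (2016), and apply dimension reduction in the manner of Federer (1970). Throughout this section $m$ and $n$ are fixed, and a $k$-disc is a closed ball in a $k$-dimensional affine subspace.

### 4.1 Nearly Flat Pieces

**Lemma 7** *Let $M$ be exact. Suppose that $\Omega$ contains an $m$-disc $\Delta$ with center $0$ and radius $7$, every point of which is within distance $1$ of $M$. Then $\mathcal H^m(M\cap B(0,1))\le28^n$.*

**Proof** Let $C=\Omega\cap\bar B(0,7)$ and $Z=\pi(\Omega\cap B(0,1))$. The set $Z$ is connected and contains $M\cap B(0,1)$. Since $\pi$ is the nearest point map, $Z\subset\bar B(0,3)$.

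For $y\in C$, consider the disc $\Delta_y=\frac{13}{14}\Delta+\frac1{14}y\subset C$. Each of its points is within distance $1$ of the corresponding point of $\Delta$, and so is moved at most $2$ by $\pi$. Hence $\pi$ maps the rim of $\Delta_y$ to points of norm at least $4$, while it maps the center into $Z$.

The set of $x\in Z$ for which $N_x$ meets $\Delta_y$ equals $Z\cap\pi(\Delta_y)$, so it is nonempty and closed in $Z$. For such $x$, the space $N_x$ misses the rim. It therefore meets the plane of $\Delta_y$ in a single interior point of the disc. This intersection is transversal and persists for nearby $x$. The set is thus also open, and equals $Z$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of $\Delta$. Since $\Pi(\Delta_y)=\{\Pi y/14\}$, we have $\Pi(N_x\cap C)\supset\Pi(C)/14$ for all $x\in Z$. Consequently,
$$\mathcal H^{n-m}(N_x\cap C)\ge14^{m-n}\,\mathcal H^{n-m}(\Pi C)\ge14^{-n}\,\mathcal H^n(C).$$
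The last part of Lemma 2 completes the proof. ■

### 4.2 Dimension Reduction

Call a nonempty compact set $S\subset\mathbf R^n$ *heavy* if for every $j\ge1$ there is an exact $m$-manifold $M_j\subset\Omega_j$ with
$$\mathcal H^m(M_j\cap B(x,1/j))\ge j\quad\text{for all }x\in S.$$
Similar copies, nonempty compact subsets and Hausdorff limits of heavy sets are heavy.

We use the content $\mathcal H^m_\infty(A)=\inf\sum_i\operatorname{diam}(A_i)^m$, with the infimum over countable covers of $A$. It has the same null sets as $\mathcal H^m$. It is upper semicontinuous under Hausdorff convergence of compact sets, because an open cover of the limit eventually covers the terms.

**Lemma 8** *Every heavy set has $\mathcal H^m$ measure zero.*

**Proof** Suppose not, and choose a heavy set $S$ of positive measure whose affine hull $X$ has the least possible dimension $k\ge m$. Let $M_j\subset\Omega_j$ be as above, with projections $\pi_j$.

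We first make an observation. Suppose that a $k$-disc $\Delta$ lies in the relative interior of a $k$-simplex in $\operatorname{conv}S$. The vertices are limits of points of the convex sets $\Omega_j$. Hence, for large $j$, there are $k$-discs $\Delta_j\subset\Omega_j$ of the same radius with $\Delta_j\to\Delta$.

*Case $k=m$.* Dilating $S$ about a Lebesgue density point shows that every $m$-simplex in $X$ is heavy. We may thus take $S$ to be a simplex with a disc $\Delta$ of radius $7$ in its relative interior. Lemma 7 applies to $\Delta_j$ and $M_j$ for large $j$, which contradicts heaviness at the center of $\Delta$.

*Case $k>m$.* We claim that for each $x\in S$ there are a unit vector $e(x)$ parallel to $X$ and a number $\rho(x)>0$ such that
$$\langle x'-x,e(x)\rangle\le\frac{|x'-x|^2}{2\rho(x)}\quad\text{for all }x'\in S.\tag{2}$$
On the relative boundary of $\operatorname{conv}S$, use a supporting hyperplane. Otherwise, apply the observation to a small disc with center $x$ and radius $\rho$, and let $y_j$ be the center of $\Delta_j$. The normal space of $M_j$ at $\pi_j(y_j)$ has codimension $m<k$ and contains $y_j$. It therefore contains a rim point $y_j+\rho e_j$ of $\Delta_j$, and this point also has $\pi_j(y_j)$ as its nearest point in $M_j$. Since $\pi_j(y_j)\to x$, we get $\operatorname{dist}(y_j+\rho e_j,M_j)\to\rho$. For a limit point $e$ of the $e_j$, it follows that $\operatorname{dist}(x+\rho e,S)\ge\rho$, which is (2).

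Fix $\varepsilon>0$. Split $S$ into countably many sets $A$, each with a number $\rho_0>0$ and a unit vector $e$ parallel to $X$, such that $\operatorname{diam}A\le\varepsilon\rho_0$, and $\rho(x)\ge\rho_0$ and $|e(x)-e|\le\varepsilon$ on $A$. One of these sets has positive content. Applying (2) at both $x$ and $x'$ gives
$$|\langle x'-x,e\rangle|\le2\varepsilon|x'-x|\quad\text{for }x,x'\in A.$$
Some $A'\subset A$ satisfies $\mathcal H^m_\infty(A')>\frac12\operatorname{diam}(A')^m$, since otherwise subadditivity would give $\mathcal H^m_\infty(A)\le\frac12\mathcal H^m_\infty(A)$. Translate and scale the closure of $A'$ to contain $0$ and have diameter $1$. The result is a heavy set of content at least $1/2$ within distance $2\varepsilon$ of a $(k-1)$-dimensional subspace. A Hausdorff limit along a sequence $\varepsilon\to0$ contradicts the minimality of $k$. ■

**Theorem 9** *There is a constant $C(m,n)$ such that $\mathcal H^m(A)\le C(m,n)\operatorname{diam}(A)^m$ for every compact subset $A$ of every exact $m$-manifold in $\mathbf R^n$. In particular, $V(m,n)<\infty$.*

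**Proof** Suppose that the ratio $\mathcal H^m(A)/\operatorname{diam}(A)^m$ tends to infinity along compact sets $A_j\subset M_j$. Let $\Theta_j$ be its supremum over compact subsets of $A_j$ of positive diameter. Each $\Theta_j$ is finite because $M_j$ is an embedded submanifold, and $\Theta_j\to\infty$.

Replace $A_j$ by a subset with ratio at least $\Theta_j/2$, and apply a similarity so that it contains $0$ and has diameter $1$. The measures $\Theta_j^{-1}\mathcal H^m|_{A_j}$ have mass in $[1/2,1]$ and give mass at most $(2r)^m$ to every ball of radius $r$. A subsequence converges weakly to a measure with the same two properties. Its support therefore has positive $\mathcal H^m$ measure. The support is heavy because $\Theta_j\to\infty$, contradicting Lemma 8. ■

## 5. Exact Surfaces of Exponential Area

We start from a self-similar holomorphic surface in Hilbert space whose area is infinite near its boundary. We then keep a bounded number of frequencies per scale, in the spirit of Assouad (1983). This introduces aliasing: a distant point can resemble a nearby one at fine scales. A second family of coordinates compensates by adding a convex term to $\phi_y$ that grows as $y$ moves away.

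Fix $0<\alpha<1/2$, and put $\sigma=1-\alpha$ and $\beta=3\alpha/4$. In this section the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\alpha$. Identify $\mathbf R^2$ with $\mathbf C$, and let $\zeta=t+ix$ and $\omega=t'+ix'$ range over the right half-plane.

### 5.1 The Model Surface

With $c_\alpha=\alpha/\Gamma(1-\alpha)$, the identity $z^\alpha=c_\alpha\int_0^\infty(1-e^{-kz})k^{-1-\alpha}dk$ gives the squared distance
$$D_0(\zeta,\omega)=c_\alpha\int_0^\infty|e^{-k\zeta}-e^{-k\omega}|^2\frac{dk}{k^{1+\alpha}}=2\operatorname{Re}(\zeta+\bar\omega)^\alpha-(2t)^\alpha-(2t')^\alpha.\tag{3}$$
For a real function $f(\zeta)$ and $v=v_1+iv_2$, define the quadratic form
$$Qf(v)=d^2f(1)[v,v]+\sigma\,df(1)[v^2],$$
where $v^2$ is the complex square. If $1$ is a critical point of $f$, then $Qf$ is the Hessian there. For powers of $t$,
$$Q(-t^a)(v)=a\left((\alpha-a)v_1^2+\sigma v_2^2\right).\tag{4}$$
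We apply $Q$ to kernels in their first variable, and put $P_0(\omega)=-\frac12\nabla_\zeta D_0(1,\omega)$.

**Lemma 10** *The following hold for $\operatorname{Re}\omega\ge0$.*

1. *$QD_0(v)\ge cv_2^2$, and $QD_0$ is positive definite if $\omega\ne0$.*
2. *$P_0$ is bounded, $P_0(1)=0$, and $dP_0(1)=\gamma I$ with $\gamma>0$. Also $\partial_tD_0(1,0)>0$.*
3. *Let $U'$ be a disc in the right half-plane with $1$ on its boundary and outer unit normal $\theta$ there. For $\omega\in U'$ and $u=(1-\omega)/(1+\omega)$, we have $\langle P_0(\omega),\theta\rangle\le-c|u|^2$.*

**Proof** Put $B=\bar\omega(1+\bar\omega)^{\alpha-2}=B_1+iB_2$. By (3) and (4),
$$QD_0(v)=2\alpha\sigma\left(\operatorname{Re}(Bv^2)+2^{-\sigma}v_2^2\right).$$
This settles the first claim for $\omega=0$. For $\omega\ne0$,
$$\frac1B=\frac1{\bar\omega}+(1+\sigma)\int_0^1(1+r\bar\omega)^\sigma\,dr.$$
Concavity of $\log\cos$ gives $\operatorname{Re}(z^\sigma)\ge(\operatorname{Re}z)^\sigma$ in the right half-plane. Hence $B_1/|B|^2=\operatorname{Re}(1/B)\ge1+\sigma$. The first claim now follows from $2^\sigma<1+\sigma$ and
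$$\operatorname{Re}(Bv^2)=B_1\left(v_1-\frac{B_2}{B_1}v_2\right)^2-\frac{|B|^2}{B_1}v_2^2.$$

The second claim follows from the formula
$$P_0(\omega)=\alpha\left(2^{-\sigma}-(1+\omega)^{-\sigma}\right)=\alpha2^{-\sigma}\left(1-(1+u)^\sigma\right).$$

For the third, $\omega\mapsto u$ maps $U'$ onto a disc inside the unit disc, with $0$ on its boundary and outer normal $-\theta$ there. This disc has radius at most $1/2$, so $\langle u,\theta\rangle\ge|u|^2$ on it. Since $\sum_{k\ge2}|\binom\sigma k|=\alpha$, we also have $|(1+u)^\sigma-1-\sigma u|\le\alpha|u|^2$. Thus $\langle P_0,\theta\rangle\le-\alpha2^{-\sigma}(1-2\alpha)|u|^2$. ■

### 5.2 Reduction to Finite Dimension

Fix a smooth nonincreasing function $b:(0,\infty)\to[0,1]$ with $b(\tau)=1-\tau^\beta$ for $\tau\le1/2$ and $b(\tau)=0$ for $\tau\ge1$. For $\varepsilon,h\in(0,1)$ and an integer $L\ge2$, let $\mathcal K$ consist of the numbers $e^{jh}$, $j\in\mathbf Z$, that lie in $[h,2^L/h]$. Define $g=(F,\sqrt\varepsilon\,E)$ on the right half-plane by
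$$F(z)=\left(\sqrt{c_\alpha h}\;k^{-\alpha/2}e^{-kz}\right)_{k\in\mathcal K},\qquad E(z)=\left(2^{-j\alpha/2}\,b(2^j\operatorname{Re}z)\,e^{i2^j\operatorname{Im}z}\right)_{j=0}^L.$$
Let $U$ be the closed disc with radius $1/8$ and center $1/8+2^{-L}$.

To examine $g$ at a point $t_0+ix_0\in U$, pass to the rescaled map $\tilde g(\zeta)=t_0^{-\alpha/2}g(ix_0+t_0\zeta)$. The point becomes $\zeta=1$, and $U$ becomes a disc $U'$. Put
$$D(\zeta,\omega)=|\tilde g(\zeta)-\tilde g(\omega)|^2,\qquad P(\omega)=-\tfrac12\nabla_\zeta D(1,\omega)=d\tilde g(1)^T\big(\tilde g(\omega)-\tilde g(1)\big).$$

**Lemma 11** *Given $\varepsilon$, the following hold for all sufficiently small $h$, uniformly in $L$ and in the point of $U$.*

1. *There is a function $A\ge0$ on $U'$, with $A(\omega)\ge c|\omega|^{\alpha-\beta}$ for $|\omega|\ge4$, such that the first and second $\zeta$-derivatives of*
$$D(\zeta,\omega)-D_0(\zeta,\omega)+\varepsilon A(\omega)t^\beta$$
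*at $\zeta=1$ are $O(\varepsilon+\varepsilon^2A(\omega))$.*
2. *$P-P_0$ is $O(\varepsilon)$ for $|\omega|\le5$, and its first two derivatives are $O(\varepsilon)$ for $|\omega-1|\le1/2$.*

**Proof** Write $D=D_F+\varepsilon D_E$. With $e_\tau(\zeta)=b(\tau t)e^{i\tau x}$,
$$D_E(\zeta,\omega)=\sum_\tau\tau^{-\alpha}|e_\tau(\zeta)-e_\tau(\omega)|^2,\qquad\tau\in\{2^jt_0:0\le j\le L\}.$$
Terms with $\tau\ge1$ have zero derivatives at $\zeta=1$. At most two terms have $1/4<\tau<1$, and their first two derivatives there are bounded. For $\tau\le1/4$ and $\zeta$ near $1$, put $b_\tau=b(\tau t')$. Up to a term independent of $\zeta$, the square $|e_\tau(\zeta)-e_\tau(\omega)|^2$ equals
$$-2\tau^\beta(1-b_\tau\cos\tau x')\,t^\beta+\Big[(\tau t)^{2\beta}-2b_\tau\cos\tau(x-x')+2b_\tau(\tau t)^\beta\big(\cos\tau(x-x')-\cos\tau x'\big)\Big].$$
The first two derivatives of the bracket at $\zeta=1$ are $O(\tau^{2\beta}+\tau)$. Since $\alpha<\min(2\beta,1)$, their weighted sum is bounded. Thus the first two derivatives of $D_E+A(\omega)t^\beta$ at $\zeta=1$ are $O(1)$, where
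$$A(\omega)=2\sum_{\tau\le1/4}\tau^{\beta-\alpha}(1-b_\tau\cos\tau x')\ge0.$$

Let $\omega\in U'$ with $|\omega|\ge4$, and put $\rho=t'+|x'|\ge|\omega|$. Since $t_0\rho\le1\le2^Lt_0$, one of the $\tau$ lies in $(1/(2\rho),1/\rho]$. For this $\tau$, either $\tau t'\ge1/4$ or $1/4\le\tau|x'|\le1$. In both cases $1-b_\tau\cos\tau x'\ge c$, so $A(\omega)\ge c|\omega|^{\alpha-\beta}$.

The contribution of $E$ to $P$ is $\varepsilon\sum_{\tau<1}\tau^{-\alpha}de_\tau(1)^T(e_\tau(\omega)-e_\tau(1))$. For $|\omega|\le5$, both $de_\tau(1)$ and $e_\tau(\omega)-e_\tau(1)$ are $O(\tau^\beta)$. So are the first two derivatives of $e_\tau$ for $|\omega-1|\le1/2$. This contribution therefore obeys the bounds in the second claim.

It remains to compare $D_F$ with $D_0$. The function $D_F$ is a Riemann sum for (3) with step $h$ in $\log k$, over a range of $k$ that contains $[h,1/h]$. Take one or two derivatives in $\zeta$ at $1$, and at most two in $\omega$. The resulting integrands, with respect to $d\log k$, are bounded by $Ck^{1-\alpha}(1+k)^3e^{-k}$ for all $\omega$. They are also equicontinuous for bounded $\omega$ and $\log k$. Hence these derivatives of $D_F-D_0$ are bounded by a constant $C$, and they tend to zero as $h\to0$, uniformly in $L$, $t_0$ and bounded $\omega$.

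Choose $R\ge5$, depending only on $\alpha$ and $\varepsilon$, so that $\varepsilon^2A(\omega)\ge C$ for $\omega\in U'$ with $|\omega|\ge R$. Then take $h$ so small that these derivatives are at most $\varepsilon$ for $|\omega|\le R$. Both claims follow. ■

**Lemma 12** *If $\varepsilon$ is sufficiently small and $h$ is as in Lemma 11, then $g$ satisfies the hypotheses of Lemma 3 on $U$ for every $L$.*

**Proof** Both conditions are invariant under the rescaling, so we check them at $\zeta=1$. The metric there is $G=dP(1)=\gamma I+O(\varepsilon)$, which shows that $g$ is an immersion.

For (a), let $0<\eta\le(\alpha-\beta)/2$ and $Q_\eta f(v)=Qf(v)+\eta v_1^2\,\partial_tf(1)$. By (4), $Q_\eta(-t^\beta)(v)\ge c|v|^2$. For small $\varepsilon$, Lemma 11 therefore gives
$$Q_\eta D(v)\ge QD_0(v)+\eta v_1^2\,\partial_tD_0(1,\omega)+\varepsilon\big(c_1A(\omega)-C_1\big)|v|^2,\tag{5}$$
with $c_1,C_1>0$ depending only on $\alpha$. By Lemma 10, we can choose $r,\kappa>0$ with $\kappa\,\partial_tD_0(1,\omega)\ge2C_1$ for $|\omega|\le r$. Next choose $R$ with $c_1A(\omega)>C_1+\kappa\sup|\partial_tD_0(1,\cdot)|$ for $|\omega|\ge R$. These choices depend only on $\alpha$. Put $\eta=\kappa\varepsilon$. For small $\varepsilon$, the right side of (5) is positive definite in each of three regions:

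- For $|\omega|\le r$, it is at least $cv_2^2+2C_1\varepsilon v_1^2-C_1\varepsilon|v|^2$.
- For $r\le|\omega|\le R$, the form $QD_0$ is uniformly positive definite by compactness, and the other terms are at least $-C\varepsilon|v|^2$.
- For $|\omega|\ge R$, we have $QD_0\ge0$, and the last term dominates the second.

For $y$ in the convex hull, $\phi_y$ is, up to a constant, a convex combination of functions $D(\cdot,\omega)$ with $\omega\in U'$. So $Q_\eta\phi_y$ is positive definite, and at a critical point this form is the Hessian.

For (b), suppose that $1\in\partial U'$, with outer normal $\theta$. The tangential component of $\tilde g(\omega)-\tilde g(1)$ has coordinates $G^{-1}P(\omega)$. We must therefore show $\langle X(\omega),\theta\rangle<0$ on $U'\setminus\{1\}$, where $X=\gamma G^{-1}P$.

The difference $X-P_0$ and its derivative vanish at $\omega=1$. For $|\omega|\le5$, Lemma 11 thus gives $|X-P_0|=O(\varepsilon|\omega-1|^2)=O(\varepsilon|u|^2)$, and the third part of Lemma 10 gives the required sign.

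If $\omega\in U'$ and $|\omega|\ge5$, then $|u|\ge2/3$ and $U'$ has radius at least $2$. The real part of the center of $U'$ is at least its radius, so $\operatorname{Re}\theta\le-1/2$. By Lemma 11, as complex numbers,
$$X=P_0+\tfrac12\varepsilon\beta A+O(\varepsilon+\varepsilon^2A).$$
Hence $\langle X,\theta\rangle\le-c-\frac14\varepsilon\beta A+O(\varepsilon+\varepsilon^2A)<0$ for small $\varepsilon$. ■

### 5.3 Area and Packing

**Theorem 13** *There is an absolute constant $c>0$ such that $V(m,n)\ge e^{cn}$ for every $m\ge2$ and all $n\ge n_0(m)$.*

**Proof** Take $\alpha=1/4$, and fix $\varepsilon$ and $h$ as in Lemma 12. The map $g$ has at most $CL$ real coordinates. Its diameter on $U$ is bounded independently of $L$, since
$$|g(z)-g(z')|^2\le c_\alpha h\sum_{k\in\mathcal K}k^{-\alpha}\min(4,k^2)+4\sum_{j\ge0}2^{-j\alpha}.$$
Undoing the rescaling shows that the metric at $z$ is $(\operatorname{Re}z)^{\alpha-2}(\gamma I+O(\varepsilon))$. The part of $U$ with $\operatorname{Re}z\le2^{1-L}$ has Euclidean area at least $c2^{-3L/2}$. By Lemmas 12, 3 and 2, the surface is exact and embedded, so its area is at least
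$$c\,2^{(2-\alpha)L}\,2^{-3L/2}=c\,2^{L/4}.$$
Taking $L=\lfloor n/C\rfloor$ proves the case $m=2$.

For $m>2$, take such a surface in $\mathbf R^{n-m+2}$. Append to $Y$ an independent uniform vector in $(0,1)^{m-2}$, and append the same coordinates to $\lambda$. The product manifold is exact. Its volume equals the area of the surface, and the diameter of its support is at most $C+\sqrt m$. ■

The area in Theorem 13 accumulates at small scales, but curves and surfaces also differ at the scale of the support. By Corollary 6, an exact curve has at most ten points with pairwise distances at least $\operatorname{diam}(\Omega)/3$.

**Corollary 14** *For every $N$, there is an exact surface in some $\mathbf R^n$ containing $N$ points with pairwise distances at least $\operatorname{diam}(\Omega)/3$.*

**Proof** Put $\rho=8^{-1/\alpha}$ and $z_j=\rho+ij\rho^{2/3}$ for $1\le j\le N$. These points lie in $\operatorname{int}U$ if $\alpha$ is small and then $L$ is large. By (3), $D_0(z_j,z_l)\to2\cdot\frac14-2\cdot\frac18=\frac14$ as $\alpha\to0$, for $j\ne l$. Also $D_0\le2$ on $U\times U$.

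For fixed $\alpha$ and $L$, the squared distances $|g(z)-g(z')|^2$ converge uniformly to $D_0(z,z')$ on $U\times U$ as $\varepsilon,h\to0$. The claim follows from Lemmas 12 and 3, since $\frac14/2>\frac19$. ■

## 6. Conclusion

On a convex support, vanishing of the orthogonality objective bounds the size of a principal manifold, whatever the density. For curves it implies a length constraint of order $\sqrt n$ times the diameter, which is optimal up to a constant factor, and a packing bound free of the dimension. Neither feature extends to surfaces.

Several questions remain open. The proof of Theorem 9 gives no explicit constant, so we do not know whether $V(m,n)\le e^{Cn}$ for fixed $m\ge2$. The densities in our lower bounds are built to fit the manifold, and their supports need not have smooth boundary. Smaller bounds may hold for uniform or log-concave densities. Finally, all results concern exact zeros of the population objective, and we make no claim about approximate minimizers or finite samples.
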